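# Whole Layers and Lookahead: Tight Bounds on Recomputation in Cache-Limited Temporal Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Temporal graph neural networks (T-GNNs) avoid recursive neighborhood expansion by caching intermediate embeddings. Under a cache limit, the Caerus framework recomputes what is missing and plans evictions with MRD, a policy that maximizes 1-hop cache hits. We determine how much recomputation is necessary in the worst case.

We study the forward pass of an $L$-layer T-GNN that samples the $k$ most recent neighbors. Each layer evaluation is indivisible, and the number $n$ of nodes tends to infinity. A policy stores $\mu n$ embeddings and sees $\lambda n$ interactions ahead. Fix $L$ and $\mu<L-1$, and let $g=\lfloor (L-1)/(\lfloor\mu\rfloor+1)\rfloor$. The optimal number of evaluations per interaction is $\Theta(k^g)$ for $\mu<2$, whatever the lookahead, and $\Theta(\min\{k^g,\,k+1/\lambda\})$ for $\mu>2$. MRD needs $\Omega(k^{L-1})$ throughout this range.

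For growing $L$ and full lookahead, the optimal cost drops from exponential to $O(L^2)$ at $\mu=2-\Theta(\log k/k)$. The lower bounds on the optimum extend to arbitrarily encoded caches when layers are random oracles with $\omega(\log n)$-bit outputs.

## 1 INTRODUCTION

Many dynamic graphs arrive as streams of timestamped interactions. T-GNNs [2, 3] embed the endpoints of each interaction by aggregating $k$ sampled neighbors through $L$ layers. Without reuse, one interaction can require on the order of $k^{L-1}$ layer evaluations.

Caerus [1] removes this *neighbor explosion* by caching all $L-1$ intermediate layers of every node. When memory is short, it caches the same subset of nodes at every layer and recomputes the others recursively. Its replacement policy, MRD, reads the training stream in advance and provably maximizes the number of 1-hop hits. This guarantee leaves three questions open.

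- **Recursive misses.** One miss can trigger many evaluations. What is the least total work for a given memory?
- **Allocation across layers.** How much is lost by giving every layer the same share?
- **Lookahead.** When does knowing the stream help, and how much of it must be known?

In this work, we answer these questions for worst-case streams. We measure memory in whole layers, so budget $\mu$ means $\mu n$ embeddings. Table 1 shows the outcome.

**Table 1: Worst-case evaluations per interaction, up to factors depending only on $L$ and $\mu$. Here $\mu<L-1$ and $g=\lfloor (L-1)/(\lfloor\mu\rfloor+1)\rfloor$.**

| Budget | Equal shares (e.g., MRD) | No lookahead | Lookahead $\lambda n$ | Full lookahead |
|---|---|---|---|---|
| $\mu<2$ | $k^{L-1}$ | $k^g$ | $k^g$ | $k^g$ |
| $\mu>2$ | $k^{L-1}$ | $k^g$ | $\min\{k^g,k+1/\lambda\}$ | $k$ |

For instance, let $L=7$ and $\mu=2.5$. MRD pays order $k^6$, the best online policy pays order $k^2$, and the best offline policy pays order $k$. A gap already appears for three layers and half of the full cache, where MRD pays order $k^2$ and the optimum is of order $k$.

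Our contributions are as follows.

- We show that the optimal online exponent is a staircase in $\mu$, attained by caching a few complete layers.
- We give matching bounds on the value of lookahead for fixed depth and every budget $\mu\ne2$. Below two layers of memory, lookahead saves only a constant factor.
- For every fixed $k\ge3$ and growing depth, we find the exact online growth rate on our hard streams, namely $(k-1)^{L/(\lfloor\mu\rfloor+1)+o(L)}$.
- We locate the offline transition at $\mu=2-\Theta(\log k/k)$. For $k\ge48$ and $3\le\mu\le(L-1)/6$, the offline optimum is $\Theta(kL^2/\mu)$.

Section 2 defines the model. Section 3 presents two caching schemes, and Section 4 proves the lower bounds. Section 5 combines them and treats encoded caches. Section 6 reviews related work, and Section 7 concludes.

## 2 BACKGROUND

### 2.1 Dynamic Graphs

A stream on a set $V$ of $n$ nodes is a sequence of batches, each with $b$ undirected interactions. The endpoints in batch $t$ are its *targets* $B_t$.

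Let $N_t(v)$ be the set of partners in the $k$ latest interactions of $v$ before batch $t$. Write $N_t[v]=N_t(v)\cup\{v\}$ and $N_t[S]=\bigcup_{v\in S}N_t[v]$. Taking $b=1$ gives sampling at every timestamp. Throughout, $k\ge3$, $L\ge2$ and $b$ are fixed while $n\to\infty$.

### 2.2 Reuse and Recomputation

A *cell* $(v,l)$, with $1\le l\le L$, stands for the layer-$l$ embedding of $v$. For $l\ge2$, its *inputs* during batch $t$ are the cells $(u,l-1)$ with $u\in N_t[v]$. Layer-1 cells have no inputs, because state vectors and features are free to read.

**Definition 1 (Run).** A run is a sequence of steps acting on a set of *held* cells. A step either discards one cell or *evaluates* a cell whose inputs are all held. An evaluated cell becomes held.

**Definition 2 (Policy).** A policy produces a run, starting with nothing held. At the start of batch $t$ it discards all cells of $B_t$. During the batch it evaluates $(v,L)$ for every $v\in B_t$.

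- It has *budget* $\mu$ if it never holds more than $\mu n+o(n)$ cells.
- It has *lookahead* $\lambda\in[0,\infty]$ if it sees at most $\lambda n$ interactions beyond the current batch.

As in Caerus, an embedding may be reused until its node is next a target. A policy may randomize, prefetch, and move memory between layers. Working storage counts toward the budget. Our lower bounds use the discarding rule only through one consequence:

**(T)** Each target is evaluated at every layer during its batch.

The *cost* of a policy is its worst-case expected number of evaluations per interaction. We take the upper limit first in the stream length and then in $n$. Let $\mathrm{OPT}(\mu,\lambda)$ be the infimum of this cost, and put

$$q=\lfloor\mu\rfloor,\qquad g=\lfloor (L-1)/(q+1)\rfloor .$$

### 2.3 Caerus in This Model

A policy is *layer-uniform* if it holds at most $\mu n/(L-1)+o(n)$ cells on each layer. Cache-limited Caerus is layer-uniform under MRD or any other replacement rule, since its recursion needs only $O(1)$ extra cells as $n\to\infty$. Its unlimited version has budget $L-1$ and cost at most $2L$. We therefore focus on $\mu<L-1$, where $g\ge1$.

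## 3 TWO CACHING SCHEMES

### 3.1 Layer Checkpointing

The first scheme adapts checkpointing [4] to a persistent cache and needs no lookahead. The *checkpoints* are the positive multiples of $g+1$ below $L$. Since $(q+1)(g+1)\ge L$, there are at most $q$ of them. They cut the layers into at most $q+1$ segments. Each segment has at most $g+1$ layers and ends at a checkpoint or at $L$.

**Algorithm 1: Layer checkpointing.** For each batch, process the segments from the bottom up. For a segment with top layer $l$:

1. Visit its layers in increasing order. At layer $l-i$, evaluate all nodes within $i$ sampled hops of $B_t$.
2. Discard all cells outside the checkpoints.

**Theorem 1.** *Algorithm 1 has budget $q$, lookahead $0$, and cost at most $5(q+1)k^g$.*

*Proof.* Between batches, every node that has been a target has all its checkpoint cells held. Every sampled neighbor is such a node. Hence the inputs to a segment are either retained cells or target cells just computed by the preceding segment.

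At most $\frac32k^i$ nodes lie within $i$ hops of a target. A segment therefore takes at most $\frac94k^g$ evaluations per target, and an interaction has two targets. The working storage is independent of $n$. □

### 3.2 Sweep-and-Prefetch

The second scheme periodically runs layer-wise inference [5] on the whole graph and retains only what the next batches need. A plain sweep holds two layers at once. A standard observation on sparse bipartite graphs (cf. [6]) saves part of a layer. Let $\gamma=\ln k/(10k)$.

**Lemma 2.** *For large $n$ and every $t$, there are sets $X,Y$ of size $\lfloor\gamma n\rfloor$ with $X\cap N_t[Y]=\emptyset$.*

*Proof.* Choose $Y$ uniformly at random. At least $n/2$ nodes belong to at most $2k$ of the sets $N_t(v)$. Each of them avoids $N_t[Y]$ with probability at least

$$(1-\gamma)^{2k+1}-o(1)\ge e^{-5\gamma k}-o(1)=k^{-1/2}-o(1).$$

Since $1/(2\sqrt k)>\gamma$, some $Y$ leaves enough nodes for $X$. □

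**Algorithm 2: Sweep-and-prefetch.** Divide the stream into blocks of $W$ batches. For each block, let $P$ be the set of all sampled neighbors of its targets.

1. In the first batch, discard everything, choose $X,Y$ by Lemma 2, and evaluate layer 1 on $V$.
2. Still in that batch, for $l=2,\dots,L-1$:
   - Evaluate layer $l$ on $V\setminus Y$.
   - Discard layer $l-1$ on $X\setminus P$.
   - Evaluate layer $l$ on $Y$.
   - Discard layer $l-1$ outside $P$.
3. Discard layer $L-1$ outside $P$.
4. Serve each batch by evaluating its targets layer by layer. Afterwards, keep only cells of $P$.

**Theorem 3.** *If $\mu>2-\gamma$ and $\lambda>0$, then*

$$\mathrm{OPT}(\mu,\lambda)\le 2L+\max\Big\{\frac{L-1}{\lambda},\ \frac{2k(L-1)^2}{\mu-2+\gamma}\Big\}.$$

*Proof.* Step 2 is legal by Lemma 2. In step 4, the intermediate cells of $P$ are all held between batches, so all inputs are available.

We have $|P|\le2bkW$, so at most $(2-\gamma)n+2bkW(L-1)+O(1)$ cells are held. Take the largest $W$ such that $bW\le\lambda n$ and $2bkW(L-1)\le(\mu-2+\gamma)n$. A block has $bW$ interactions and at most $n(L-1)+2LbW$ evaluations. □

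**Staleness.** Neither scheme reuses an embedding computed before its node was last a target. Every reused embedding is thus at least as recent as the one that unlimited Caerus would read.

## 4 LOWER BOUNDS UNDER A CACHE LIMIT

### 4.1 The Hard Stream

Let $2b$ divide $n$, and let $G$ be the union of $k$ independent uniform perfect matchings on $V$. The policy may know $G$.

The *hard stream* proceeds in rounds and cycles through the matchings. Each round presents the $n/2$ edges of one matching in a fresh uniformly random order. After $k$ rounds, $N_t[v]$ always equals the closed neighborhood $N[v]$ in $G$. We consider only these later rounds. A bound on their expected cost also bounds the worst case.

For $0<\varepsilon\le1/16$, call $k$ *$\varepsilon$-large* if $k\ge6\ln(e/\varepsilon)/\varepsilon$. Put

$$\alpha=\frac{5\ln(e/\varepsilon)}{k},\qquad \beta=\frac{2\varepsilon}{\alpha}=\Theta_\varepsilon(k).$$

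If $k$ is $\varepsilon$-large, then $\alpha\le5\varepsilon/6$.

**Lemma 4.** *Fix $k\ge3$, $\varepsilon$, and $0<\eta<1/2$. There are $c,\sigma\in(0,1)$ such that, with probability $1-o(1)$, every $S\subseteq V$ satisfies:*

- *(E1) If $k$ is $\varepsilon$-large and $|S|\ge\alpha n$, then $|N[S]|\ge(1-\varepsilon)n$.*
- *(E2) $|N[S]|\ge\min\{k|S|/12,\ n/2\}$.*
- *(E3) $|N[S]|\ge\min\{(k-1-\eta)|S|,\ 2\sigma n\}$.*
- *(E4) $|N[S]|\ge|S|+c\min\{|S|,\ n-|S|\}$.*

These are standard expansion properties, verified in Appendix A. From now on, we condition on such a $G$.

### 4.2 The Explosion Lemma

**Definition 3 (Job).** An interval of a run is an *$(l,x)$-job* if at least $x$ distinct nodes are evaluated at layer $l$ during it.

**Definition 4 (Light layers).** A layer, or a set of layers, is *light* at a given moment if it holds at most $(1-5\varepsilon)n$ cells in total.

We repeatedly use the following *descent* principle. Suppose an interval evaluates a node set $D$ at layer $l\ge2$, and layer $l-1$ holds $p$ cells at its start. Each input that is not initially held must be evaluated. Hence the interval is an $(l-1,\,|N[D]|-p)$-job.

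**Lemma 5.** *Consider a run on $G$ holding at most $\Lambda n$ cells, an interval $I$, and a range of layers $l-g,\dots,l-1$ with $1\le g<l\le L$.*

*(a) Suppose that $k$ is $\varepsilon$-large, $I$ is an $(l,x)$-job with $x\ge\alpha n$, and each layer in the range is light throughout $I$. Then $I$ contains at least $(x/2)\beta^g$ evaluations.*

*(b) Under the hypotheses of (a), $I$ contains at least $n(k-1)^{g-o(g)}$ evaluations. The same holds for every $k\ge3$ if $I$ is an $(l,(1-\varepsilon)n)$-job and every set of $\lceil\sqrt g\rceil$ consecutive layers in the range is light throughout $I$. The $o(g)$ term depends only on $k,\varepsilon,\Lambda$.*

*Proof of (a).* By descent and (E1), an $(l,\alpha n)$-job above a light layer is an $(l-1,4\varepsilon n)$-job. Cut it whenever $\lceil\alpha n\rceil$ new nodes have been evaluated at layer $l-1$. This gives at least $\lfloor4\varepsilon n/\lceil\alpha n\rceil\rfloor\ge\beta$ disjoint $(l-1,\alpha n)$-jobs.

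In the same way, $I$ splits into at least $x/(2\lceil\alpha n\rceil)$ disjoint $(l,\alpha n)$-jobs. Apply the first step $g$ times. Each final job contains at least $\lceil\alpha n\rceil$ evaluations. □

Part (a) follows the classical argument for stacked expanders [7, 9] and loses a constant factor at every layer. Part (b) removes this loss from the growth rate. Its proof is in Appendix B.

To state both kinds of bound together, we let $\Phi(g)$ denote either $(k-1)^{g-o(g)}$ or, when $k$ is $\varepsilon$-large, $\beta^g/4$. We always take $\Lambda=\mu+1$.

### 4.3 Layer-Uniform Policies

**Theorem 6.** *On the hard stream, a layer-uniform policy with any lookahead has cost at least $\beta^{L-1}$, provided that $\mu/(L-1)\le1-6\varepsilon$ and $k$ is $\varepsilon$-large. For fixed $k\ge3$ and $\mu$, its cost is at least $(k-1)^{L-o(L)}$.*

*Proof.* A round is an $(L,n)$-job with $n/2$ interactions. Apply Lemma 5 to layers $1,\dots,L-1$. In the first case, each layer is light. In the second, take $\varepsilon=1/16$. Any $\lceil\sqrt{L-1}\rceil$ layers hold $O(\mu n/\sqrt L)+o(n)$ cells, so they are light for large $L$. □

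### 4.4 Limited Lookahead

**Theorem 7.** *Let $\mu<L-1$ and $\mu/(q+1)\le1-6\varepsilon$. On the hard stream, every policy with budget $\mu$ and lookahead $\lambda$ has cost at least*

$$\frac{\varepsilon^3}{64}\min\{\Phi(g),\ 1/\lambda\}.$$

*Proof.* The cost is at least 1, so we may assume $\lambda\le\varepsilon/32$. Let $a$ be the least positive multiple of $b$ with $a\ge\lambda n$. Then $a\le\varepsilon n/16$ for large $n$. The first $\varepsilon n/8$ interactions of a round contain at least $\varepsilon n/(32a)$ disjoint blocks of $2a$ interactions, aligned with the batches.

Fix a block, and let $C$ be the set of cells held just before it. Condition on the policy's randomness and on the stream through the first half of the block. This determines $C$. The second half is a uniform $a$-subset of the edges remaining in the round.

For a node set $B$, let $K(C,B)$ be the smallest set of cells that contains $B\times\{1,\dots,L\}$ and every input of its members that lies outside $C$. If $B$ is the target set of the second half, then (T) implies that the block evaluates all of $K(C,B)$.

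Partition the remaining edges at random into parts of size $a$, omitting fewer than $a$ edges. Let $B^1,\dots,B^J$ be their target sets, where $J\le n/(2a)$. We claim that, for every $C$ within the budget and every such partition,

$$\sum_{j}|K(C,B^j)|\ \ge\ \min\Big\{n\Phi(g),\ \frac{\varepsilon^2n^2}{8a}\Big\}.\tag{1}$$

Call a part *cheap* if $|K(C,B^j)|\le\varepsilon n/2$. If the other parts cover at least $\varepsilon n/2$ nodes, there are at least $\varepsilon n/(4a)$ of them, and (1) follows. Otherwise, the cheap parts cover at least

$$n-\varepsilon n/4-\varepsilon n/8-\varepsilon n/2\ge(1-\varepsilon)n$$

nodes. Among $q+1$ disjoint ranges of $g$ consecutive intermediate layers, one contains at most $(1-6\varepsilon)n+o(n)$ cells of $C$. Let $l$ be the layer just above it.

Build an auxiliary run that holds $C$ permanently. For each cheap part in turn, it evaluates $K(C,B^j)$ from the bottom up and then discards the cells outside $C$. It holds at most $\varepsilon n/2$ extra cells, so the entire chosen range stays light. It is also an $(l,(1-\varepsilon)n)$-job. By Lemma 5, it makes at least $n\Phi(g)$ evaluations. This proves (1).

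Each part has the distribution of the actual second half. The expected cost of the block is therefore at least $2a/n$ times the right side of (1). Summing over blocks and dividing by $n/2$ gives

$$\frac{\varepsilon}{8}\min\Big\{\Phi(g),\ \frac{\varepsilon^2n}{8a}\Big\}.$$

Finally, $a/n\to\lambda$. □

### 4.5 Full Lookahead

An offline policy can move its memory to the layers where it will next be useful. We show that, with fewer than two layers of memory, the move is itself expensive.

A *window* consists of $\lceil\alpha n/(2b)\rceil$ consecutive batches in one round. By (T), it is an $(l,\alpha n)$-job for every $l$. If $k$ is $\varepsilon$-large, a round contains at least $1/(4\alpha)$ disjoint pairs of consecutive windows.

**Theorem 8.** *Let $\mu<L-1$. On the hard stream, every policy with budget $\mu$ and any lookahead has cost at least $\Phi(g)$ in each of the following cases:*

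*(a) $\mu<1$, with $\varepsilon=(1-\mu)/16$.*

*(b) $1\le\mu<2$, with $\varepsilon=(2-\mu)/16$, provided that $k$ is $\varepsilon$-large.*

*Proof.* In case (a), $g=L-1$ and the set of all layers is always light. Apply Lemma 5 to each round.

In case (b), at most $(2-11\varepsilon)n$ cells are ever held. Call layers $1,\dots,g$ *low* and layers $L-g,\dots,L-1$ *high*. These ranges are disjoint because $2g\le L-1$. We show that every pair of consecutive windows contains an interval satisfying the hypotheses of Lemma 5(a) with $x=\alpha n$.

If each low layer is light throughout the first window, that window qualifies. If each high layer is light throughout the second window, that window qualifies.

Otherwise, a low layer is not light at some moment $\tau_1$ of the first window, and a high layer $l$ is not light at some moment $\tau_2$ of the second. At $\tau_1$, layer $l$ holds fewer than $(1-6\varepsilon)n$ cells. Let $I$ begin one step after the last moment before $\tau_2$ at which this is true, and let it end at $\tau_2$.

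During $I$, layer $l$ gains more than $\varepsilon n-1\ge\alpha n$ cells, so $I$ is an $(l,\alpha n)$-job. Layer $l$ also holds at least $(1-6\varepsilon)n$ cells throughout $I$, so every other layer is light. Since $l>g$, the interval qualifies.

Apply Lemma 5 and sum over the pairs of windows. □

With more memory, a polynomial cost remains.

**Theorem 9.** *On the hard stream, every policy with budget $\mu$ and any lookahead has cost*

*(a) at least $\beta$, if $\mu/(L-1)\le1-6\varepsilon$ and $k$ is $\varepsilon$-large;*

*(b) at least $k(L-1)^2/(576\mu)$, if $k\ge48$ and $3\le\mu\le(L-1)/6$.*

*Proof.* (a) Some intermediate layer is light at the start of each window. By descent and (E1), the window has at least $4\varepsilon n$ evaluations on that layer. A round contains at least $1/(2\alpha)$ disjoint windows.

(b) Let $z=3\mu n/(L-1)\le n/2$. Use intervals of $\lceil6z/(kb)\rceil$ batches within a round. Each has at least $12z/k$ targets, and a round contains at least $k(L-1)/(72\mu)$ disjoint such intervals.

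In one interval, let $x_l$ be the number of distinct nodes evaluated at layer $l$. Let $p_l$ be the number of cells initially held there. For $0\le l<L$, set

$$z_l=\min\{n/2,\ kx_{l+1}/12\}.$$

By (T), $z_l\ge z$. By descent and (E2), $x_l\ge z_l-p_l$ for $1\le l<L$. There are two cases for each such $l$.

- If $x_l\ge n/8$, then $z_{l-1}=n/2\ge z_l$.
- If $x_l<n/8$, then $z_{l-1}\ge4x_l\ge z_l+3z-4p_l$.

Suppose the second case occurs $m$ times. Summing over $l$ gives

$$n/2\ge z_0-z_{L-1}\ge3zm-4(\mu+o(1))n.$$

Hence $m\le(L-1)/2$, and the interval contains at least $n(L-1)/16$ evaluations. Sum over the intervals and divide by $n/2$. □

## 5 THEORETICAL ANALYSIS OF THE TRADE-OFF

### 5.1 Matching Bounds

**Theorem 10 (Fixed depth).** *Fix $L\ge2$ and $0\le\mu<L-1$ with $\mu\ne2$. For all $k\ge3$ and $\lambda\in[0,\infty]$,*

$$\mathrm{OPT}(\mu,\lambda)=\begin{cases}\Theta(k^g),&\mu<2,\\ \Theta(\min\{k^g,\ k+1/\lambda\}),&\mu>2.\end{cases}$$

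*The best layer-uniform policy has cost $\Theta(k^{L-1})$. The constants depend only on $L$ and $\mu$.*

*Proof.* Theorems 1 and 3 give the upper bounds. Algorithm 1 with $q=0$ is layer-uniform.

For the lower bounds, every $\varepsilon$ used depends only on $L$ and $\mu$. If $k$ is not $\varepsilon$-large, it is bounded, and the trivial lower bound 1 suffices. Otherwise, use Theorem 6 for layer-uniform policies and Theorem 8 for $\mu<2$. For $\mu>2$, Theorem 7 gives $\Omega(\min\{k^g,1/\lambda\})$ and Theorem 9(a) gives $\Omega(k)$. Their maximum has the stated order. □

**Theorem 11 (Growing depth).** *Fix $k\ge3$ and $\mu\ge0$, and let $L\to\infty$.*

*(a) On the hard stream, the optimal cost without lookahead is $(k-1)^{L/(q+1)+o(L)}$.*

*(b) The same holds with full lookahead if $\mu<1$ or $\mu\le2-96\ln k/k$.*

*(c) If $\mu>2-\ln k/(10k)$, then $\mathrm{OPT}(\mu,\infty)=O(L^2)$.*

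*Moreover, $\mathrm{OPT}(\mu,\infty)=\Theta(kL^2/\mu)$ with absolute constants whenever $k\ge48$ and $3\le\mu\le(L-1)/6$.*

*Proof.* A ball of radius $i$ in $G$ has at most $3(k-1)^i$ nodes. Algorithm 1 therefore costs at most $12(q+1)(k-1)^g$ on the hard stream.

Theorem 7 gives the lower bound in (a). Theorem 8 gives the one in (b), because $\varepsilon\ge6\ln k/k$ implies that $k$ is $\varepsilon$-large. The remaining statements follow from Theorems 3 and 9(b). □

**Implication.** Suppose the memory fits three layers. MRD knows the entire stream, yet on the hard stream it costs $(k-1)^{L-o(L)}$, the same growth rate as having no cache. With the same memory and knowledge, Algorithm 2 costs $O(kL^2)$ on every stream. For $k\ge48$ and $L\ge19$, no policy improves this worst-case bound by more than an absolute constant.

### 5.2 Encoded Caches

A cache might store fragments or combinations of embeddings. We show that this does not help when the layers are black boxes.

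Let $F$ be a uniformly random function with $w$-bit outputs. A *call* $F(t,v,l,x)$ may be made only during batch $t$. Here $x$ lists one $w$-bit argument for each input of $(v,l)$. The dependence on $t$ models time encodings and changing parameters.

A call is *proper* if, for each input $(u,l-1)$, its argument was returned by an earlier proper call for that cell, made no earlier than the latest batch in which $u$ was a target. A *black-box algorithm* must always make a proper call for $(v,L)$ during each batch in which $v$ is a target.

The algorithm has unlimited computation and free access to its random tape and the visible stream. Between calls and between batches, it keeps an arbitrary state of $(\mu+o(1))nw$ bits.

**Theorem 12.** *Suppose $w/\log n\to\infty$. On the hard stream with $n$ rounds, the bounds of Theorems 7–9 hold, up to a factor $1-o(1)$, for the expected number of calls per interaction of every black-box algorithm that makes $n^{O(1)}$ calls.*

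The proof is in Appendix C.

## 6 RELATED WORK

**Reuse in GNNs.** GNNAutoScale [15] and FreshGNN [16] reuse historical embeddings when training on static graphs. Reforge [17] selectively recomputes stored embeddings during serving. DGI [5] automates the layer-wise inference used in our sweeps. Caerus [1] is our starting point. Its optimality theorem, in the tradition of Belady [18], concerns 1-hop hits with a common node set at all layers. Our results are consistent with that theorem and measure what changes when all evaluations are counted and memory is allocated freely.

**Pebbling Layered Graphs.** Definition 1 is the black pebble game. Paul and Tarjan [7], Lengauer and Tarjan [8], and Ren and Devadas [9] prove exponential time bounds for stacked expanders or superconcentrators when memory is less than the width of one layer. The case $\mu<1$ of Theorem 10 is essentially their argument. The regrowth of a set after it crosses heavily pebbled layers, used in Appendix B, also appears in the proofs of space of Fisch [10] and Reyzin [11].

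We treat budgets of one layer and more, with a stream of requests. To our knowledge, the staircase, the lookahead trade-off, the two-layer threshold, and the exact base $k-1$ are new.

**From Pebbling to Black Boxes.** Extracting a pebbling from an oracle transcript is due to Dwork, Naor and Wee [12], and was developed by Dziembowski, Kazana and Wichs [13]. Appendix C adapts this method to cells that have several valid versions.

## 7 CONCLUSION

We have determined how memory and lookahead govern worst-case recomputation in T-GNNs. Equal per-layer caches leave the exponent of neighbor explosion unchanged. Each complete cached layer divides it further, and lookahead removes it once roughly two layers fit in memory.

The results concern forward computation and make no claim about accuracy or convergence. The constants are not optimized, and streams with strong locality can be much easier. Three questions remain open: the fixed-depth cost at exactly $\mu=2$ with positive lookahead, the worst-case base between $k-1$ and $k$, and the benefit of algebraic structure such as partial sums.

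## A PROOF OF LEMMA 4

Fix $S\subseteq T$. In each matching, expose the partners of the nodes of $S$ one at a time. This takes at least $|S|/2$ steps. If all earlier partners lie in $T$, the next one does so with probability at most $|T|/n$. Hence

$$\Pr[N[S]\subseteq T]\le(|T|/n)^{k|S|/2}.\tag{2}$$

**(E1).** Take $|S|=\lceil\alpha n\rceil$ and $|T|=\lfloor(1-\varepsilon)n\rfloor$. Since $\alpha<\varepsilon$, there are at most $\exp((2+o(1))\varepsilon\ln(e/\varepsilon)n)$ such pairs. By (2), each has probability at most $\exp(-\frac52\varepsilon\ln(e/\varepsilon)n)$. A union bound applies.

**(E2).** A violation gives $S\subseteq T=N[S]$ with $t=|T|<n/2$ and $k|S|>12t$. By (2), its probability is at most

$$\sum_{1\le t<n/2}\binom nt2^t(t/n)^{6t}\le\sum_{1\le t<n/2}\big(2e(t/n)^5\big)^t=o(1).$$

**(E3).** Put $\theta=\eta/k$, and count edges with multiplicity. Let $\sigma$ be small, $t\le2\sigma n$, and $j=\lfloor(1+\theta)t\rfloor+1$. Any $j$ specified edges, labeled by their matchings, occur with probability at most $(2/n)^j$. The probability that some $t$-set spans at least $j$ edges is thus at most

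$$\Big(\frac{en}{t}\Big)^t\Big(\frac{ekt^2}{jn}\Big)^j\le\Big(e(ek)^{1+\theta}(t/n)^\theta\Big)^t.$$

For small enough $\sigma$, these terms sum to $o(1)$.

Now suppose $|N[S]|\le2\sigma n$. At least $(k-1-\theta)|S|$ edges meet $S$, and all lie inside $N[S]$. Therefore

$$|N[S]|\ge\frac{k-1-\theta}{1+\theta}|S|\ge(k-1-\eta)|S|.$$

**(E4).** Friedman [14] proves that, for fixed $k\ge3$ and $\xi>0$, the union of $k$ random perfect matchings has second adjacency eigenvalue at most $2\sqrt{k-1}+\xi$ with probability $1-o(1)$. Then at least $(k-2\sqrt{k-1}-\xi)|S|(n-|S|)/n$ edges leave $S$. Each outside node receives at most $k$ of them. For small $\xi$, this gives (E4) with $c=(k-2\sqrt{k-1})/(4k)$. □

## B PROOF OF LEMMA 5(b)

Small jobs expand by almost $k-1$ per layer, but a few cached cells can absorb them. Large jobs survive the cache but expand less. We show that a large job either splits into many small jobs that survive, or contains an interval in which a fixed amount of memory is tied up. The second outcome can occur only a bounded number of times as we descend.

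### B.1 Preliminaries

Fix $0<\eta<1/2$ and let $\kappa=k-1-2\eta>1$. Take $c,\sigma$ from Lemma 4, decreasing $\sigma$ so that $\sigma\le\varepsilon/4$. Set

$$\zeta=c\sigma/2,\qquad r_0=\lceil1/\zeta\rceil,\qquad r_1=r_0\lceil\Lambda/\zeta\rceil.$$

For an integer $r\ge1$, set

$$R=r+r_0,\qquad\delta=\sigma\kappa^{-r},\qquad h=\lfloor n\min\{\zeta,\eta\delta\}\rfloor.$$

Assume that $g$ is large enough for $R+r_1\le\sqrt g$. All jobs below are subintervals of $I$, and all layers into which we descend lie in the given range. We reuse $l$ for the layer of the current job.

An $(l,(1-\varepsilon)n)$-job is *big at $l$*. Under the hypotheses of Lemma 5(a), a job is *viable at $l$* if it is an $(l,\alpha n)$-job. Under the alternative hypotheses, it is viable if it is an $(l,(1-2\varepsilon)n)$-job. In both cases $I$ is viable, and so is every $(l,(1-2\varepsilon)n)$-job.

### B.2 Growth and Recovery

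**Claim 1.** *An $(l,\sigma n)$-job is big at $l-r_0$ if each of the $r_0$ layers below $l$ initially holds at most $\zeta n$ cells.*

*Proof.* The function $x+c\min\{x,n-x\}$ is nondecreasing. By descent and (E4), a count $x\ge\sigma n$ at one layer gives a count of at least $\min\{x,(1-\sigma)n\}+\zeta n$ at the next. After $r_0$ layers, the count is at least $(1-\sigma)n$. □

**Claim 2.** *An $(l,\delta n)$-job is big at $l-R$ if the $R$ layers below $l$ initially hold at most $h$ cells in total.*

*Proof.* By descent and (E3), a count $x\ge\delta n$ gives at least

$$\min\{(\kappa+\eta)x,\ 2\sigma n\}-h\ge\min\{\kappa x,\ \sigma n\}$$

at the next layer. After $r$ layers, the count is at least $\sigma n$. Apply Claim 1. □

**Claim 3.** *A job viable at $l$ is big at some layer in $[l-R-r_1,\ l-R]$.*

*Proof.* We first show that it evaluates at least $3\varepsilon n$ nodes on each of the $R+r_1$ layers below $l$. Under the hypotheses of (a), this follows by repeated descent and (E1). Under the alternative hypotheses, these layers initially hold at most $(1-5\varepsilon)n$ cells together. So at least $3\varepsilon n$ of the nodes evaluated at layer $l$ have no cell initially held there. Each cell has the same node's previous layer as an input, so these nodes are evaluated on all those layers.

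Next, split the $r_1$ layers below $l-R$ into $\lceil\Lambda/\zeta\rceil$ groups of $r_0$ consecutive layers. One group initially holds at most $\zeta n$ cells. Apply Claim 1 at the layer just above it. □

### B.3 Branching or Losing Memory

**Claim 4.** *Let $Z$ be the set of layers $l-R,\dots,l-1$. A job that is big at $l$ contains one of the following:*

*(i) at least $\kappa^r$ disjoint jobs that are big at $l-R$;*

*(ii) a job that is big at some layer in $[l-R-r_1,\ l-R]$, throughout which $Z$ holds at least $h$ cells.*

*Proof.* Within the job, mark the first evaluation of each node at layer $l$. There are at least $(1-\varepsilon)n$ marks. Call a moment *clear* if $Z$ holds at most $h$ cells, and cut the job at every clear moment.

Every piece except possibly the first starts at a clear moment. A step changes the number of held cells by at most one. Hence $Z$ holds at least $h$ cells throughout any piece with more than one step.

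If the first piece has at least $(1-2\varepsilon)n$ marks, Claim 3 gives (ii). If a later piece has at least $\delta n$ marks, Claim 2 gives (ii).

Otherwise, the later pieces contain more than $\varepsilon n$ marks, with fewer than $\delta n$ in each. Merge consecutive pieces greedily into groups with between $\delta n$ and $2\delta n$ marks. The number of complete groups is at least

$$\frac{\varepsilon-\delta}{2\delta}\ge\frac{\varepsilon}{4\delta}\ge\kappa^r.$$

Each group starts at a clear moment, so Claim 2 gives (i). □

### B.4 Completing the Proof

We prove the following by induction on $j$, for all integers $i,j\ge0$. Suppose a job is big at $l$, at least $jR+(i+1)r_1$ layers of the range lie below $l$, and the layers below $l$ hold fewer than $(i+1)h$ cells throughout the job. Then the job contains at least $(n/2)\kappa^{r(j-i)}$ evaluations.

For $j=0$, the evaluations at layer $l$ suffice. For $j\ge1$, apply Claim 4.

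- In case (i), apply the hypothesis with $(i,j-1)$ to each of the disjoint jobs.
- In case (ii), the layers below the new job's layer are disjoint from $Z$. They therefore hold fewer than $ih$ cells, which forces $i\ge1$. Apply the hypothesis with $(i-1,j-1)$.

Finally, Claim 3 makes $I$ big after descending at most $R+r_1$ layers. Take $i=\lfloor\Lambda n/h\rfloor$, which is bounded independently of $n$ and $g$, and $j=g/R-O(1)$. Then $I$ contains at least $n\kappa^{(r/R)g-O(1)}$ evaluations.

Since $r_0$ does not depend on $r$, we can make $r/R$ arbitrarily close to 1. Since $\eta$ is arbitrary, the bound is $n(k-1)^{g-o(g)}$. □

## C PROOF OF THEOREM 12

### C.1 Bounding What a State Remembers

Consider two procedures $A_1$ and $A_2$, each making at most $Q$ calls. The first outputs an $M$-bit state $s$, and the second starts from $s$. A point called by $A_1$ is *remembered* if $A_2$ uses its answer as an argument without having called that point earlier.

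**Claim 5.** *The probability that at least $p$ points are remembered is at most $2^M\big(4Q^2(k+1)2^{-w}\big)^p$.*

*Proof.* Fix a state $s$. Run $A_2(s)$ first and then $A_1$, with the same $F$. Call a query to a new point *lucky* if its answer equals an argument that has already appeared. Given the past, this has probability at most $2Q(k+1)2^{-w}$. There are at most $2Q$ queries, so $p$ of them are lucky with probability at most $(4Q^2(k+1)2^{-w})^p$.

If $A_1$ outputs $s$, then the first query to every remembered point is lucky in this experiment. Take a union bound over $s$. □

We have $Q=n^{O(1)}$ and $M=(\mu+o(1))nw$, including the batch index. Since $w/\log n\to\infty$, some $p=(\mu+o(1))n$ makes the probability at most $2^{-n}$. Below, we fix all randomness other than $F$ when applying the claim, and truncate $A_2$ at $Q$ calls on arbitrary states.

### C.2 Theorems 8 and 9

Let $H_i$ be the set of cells whose first involvement in a proper call after call $i$ is as an input. Let $A_1$ make the first $i$ calls, and let $A_2$ be the rest of the execution.

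The value used for a cell of $H_i$ was returned by a proper call among the first $i$. That point is not called again between call $i$ and the use. Indeed, a repetition must occur in the same batch as the original, so it would be proper and would be an earlier involvement. Distinct cells of $H_i$ therefore give distinct remembered points. With probability $1-o(1)$, we have $|H_i|\le p$ for every $i$.

If call $i+1$ is proper, its inputs lie in $H_i$, and $H_{i+1}$ adds at most its output cell. If it is improper, $H_{i+1}=H_i$. The proper calls, with suitable discards, thus form a run holding at most $p+1$ cells. Properness implies (T), so the proofs of Theorems 8 and 9 apply to this run.

### C.3 Theorem 7

Fix a block and a random partition as in the proof of Theorem 7. Let $A_1$ be the execution before the block. For each part, draw a continuation of the stream conditioned on that part being the second half of the block. Let $A_2$ execute the block on each continuation in turn, restarting from the same state. There are at most $n$ such trials.

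Let $C$ be the set of cells for which a proper call in some trial uses a value returned by a proper call before the block. The points that produced these values have earlier batch indices, so $A_2$ never calls them. They are remembered, and hence $|C|\le p$ with probability $1-o(1)$.

Trial $j$ makes a proper call for every cell of $K(C,B^j)$. Inequality (1) holds for every $C$ of this size and every partition, so it bounds the total number of calls in the trials. Each trial has the distribution of the actual execution of the block. The remaining averaging is the same as in Theorem 7. □
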